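# NONREAL DECOMPOSITIONS RELATIVE TO CONVEX SETS

Claude

*Autonomous unpublished manuscript*

1. Let $P$ be the closest-point map on a closed convex set. Nashed [**12**] proved that every vector $u$ in a real or complex Hilbert space is $x+Px$ for exactly one $x$, and noted that the formula $x=u-P(u/2)$ needs no inner product. He also considered equations $x+\lambda Tx=u$ with a scalar $\lambda$. We ask for which *nonreal* $\lambda$, and in which complex Banach spaces, the decomposition
$$u=x+\lambda Px$$
exists and is unique for every closed convex set.

The answer is an inequality of parallelogram type, which depends only on $\phi=|\arg(1+\lambda)|$. Uniqueness alone, for line segments and a single nonreal $\lambda$, forces the space to be uniformly convex and uniformly smooth, with the sharp power types $\csc^2(\phi/2)$ and $\sec^2(\phi/2)$. It also implies existence, uniqueness and continuous dependence for all closed convex sets. The admissible $\lambda$ form a sector with vertex $-1$, and in its interior $x$ can be found by a geometrically convergent iteration.

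We determine the sector for all Banach function spaces. For $L_r$ and the Schatten class $S_r$, of dimension at least two and with $1<r<\infty$, $r\ne2$, it is given by $\cos\phi\ge|1-2/r|$. Finally, every UMD space and every superreflexive Banach function space has an equivalent norm for which some nonreal $\lambda$ is admissible.

2. Throughout, $X\neq\{0\}$ is a complex Banach space and convex sets are nonempty. For $v\in X$, the symbol $v^*$ denotes any complex-linear functional with $v^*(v)=\|v\|^2=\|v^*\|^2$. The real parts of these functionals are the subgradients of $\frac12\|\cdot\|^2$ at $v$. Hence a point $c$ of a convex set $C$ is closest to $c+v$ if and only if, for some $v^*$,
$$\operatorname{Re}v^*(c'-c)\le0\qquad\text{for all }c'\in C.\tag{1}$$
We put $[v,w]=(v^*-w^*)(v-w)$, so that $\operatorname{Re}[v,w]\ge0$.

With an angle $0<\phi<\pi/2$ we associate the numbers
$$\tau=\tan(\phi/2),\qquad p=1+\tau^2=\sec^2(\phi/2),\qquad q=1+\tau^{-2}=\csc^2(\phi/2),$$
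and $\omega$ denotes either one of $e^{i\phi}$, $e^{-i\phi}$. Thus $1<p<2<q$ and $1/p+1/q=1$. The inequality in question is
$$\|x+i\tau y\|^2+\|x-i\tau y\|^2\le\|x+y\|^2+\|x-y\|^2\qquad(x,y\in X).\tag{2}$$

Scalar two-point inequalities with an imaginary parameter go back to Beckner [**1**] and Weissler [**15**]. The angle $\arccos|1-2/r|$ is familiar from the work of Liskevich and Perelmuter [**9**] on symmetric Markov semigroups in $L_r$; see [**7**] for noncommutative semigroups and [**3**] for elliptic operators. Pisier [**14**] related bounded holomorphy of vector-valued semigroups to $K$-convexity; see also [**4**]. For closest-point maps in Hilbert space, the sufficiency of $\operatorname{Re}\lambda>-1$ is a routine consequence of the theory of monotone operators; compare [**16**]. We know of no earlier treatment of nonreal $\lambda$ in other spaces.

We shall use the existence theorem of Browder [**2**] and Hartman and Stampacchia [**5**].

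THEOREM 1. *Let $C$ be a closed convex set in a real reflexive space $Y$, and let $A:Y\to Y^*$ be continuous and monotone. Suppose that, for some $c_0\in C$, $(Ac)(c-c_0)/\|c\|\to\infty$ as $\|c\|\to\infty$. Then there is a $c\in C$ such that $(Ac)(c'-c)\ge0$ for all $c'\in C$.*

We begin with the meaning of (2) on a single complex line. Derivatives are taken in the real sense. Condition (iii) below bounds the eccentricity of the Hessian; convex functions of this kind are studied in [**6**].

LEMMA 1. *For a convex function $f:\mathbb C\to\mathbb R$ the following are equivalent:*

(i) $(df(z)-df(z'))(\omega(z-z'))\ge0$ *for almost all pairs $z,z'$;*

(ii) $f(z+i\tau h)+f(z-i\tau h)\le f(z+h)+f(z-h)$ *for all $z,h$.*

*If $f$ is $C^2$ outside a finite set, they are also equivalent to*

(iii) $\tau^2d^2f(z)(ih,ih)\le d^2f(z)(h,h)$ *for all $h$ and all $z$ outside that set.*

PROOF. Put $k_\pm=h\pm i\tau h$. Then $k_+=e^{i\phi}k_-$, and every symmetric real-bilinear form $H$ satisfies
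$$H(k_+,k_-)=H(h,h)-\tau^2H(ih,ih).$$
So (iii) says that $d^2f(z)(k,\omega k)\ge0$ for all $k$, whichever value $\omega$ has. Differentiation, and integration along segments missing the finite set, show that this is equivalent to (i).

If $f$ is $C^2$ everywhere, the right side of (ii) minus the left side equals
$$\int_{-1/2}^{1/2}\int_{-1/2}^{1/2}d^2f(z+sk_++tk_-)(k_+,k_-)\,ds\,dt,$$
so (ii) is then equivalent to (iii). In general, each of (i), (ii) holds for $f$ if and only if it holds for all mollifications of $f$, since these converge to $f$ everywhere and their derivatives converge to $df$ almost everywhere. ∎

Let $\delta_X$ and $\rho_X$ denote the moduli of convexity and smoothness.

THEOREM 2. *If $X$ satisfies* (2)*, then so does $X^*$, and*
$$\delta_X(\varepsilon)\ge\Big(\frac{\varepsilon}{4\sqrt q}\Big)^q,\qquad\rho_X(t)=O(t^p).\tag{3}$$

PROOF. Let $\|v\|,\|w\|\le1$ and $\|v-w\|=\varepsilon>0$. Put $x=(v+w)/2$, $y=(v-w)/\varepsilon$ and $f(z)=\|x+zy\|^2$. Let $m(r)$ be the mean of $f$ on the circle $|z|=r$.

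Condition (ii) is invariant under rotations and averaging, so the convex function $m(|z|)$ satisfies it. Suppose first that this function is smooth. Its Hessian has eigenvalues $m''$ and $m'/r$, and (iii) gives $rm''\le(q-1)m'$. Integrating, we get $rm'\le q(m-m(0))$. Thus $(m(r)-m(0))/r^q$ is nonincreasing. Mollification with radial kernels removes the smoothness assumption.

By Jensen's inequality, applied to $\|e^{-it}x+2y\|^2$, we have $m(2)\ge4$. Since $m(0)=\|x\|^2\le1$, it follows that
$$m(r)\ge\|x\|^2+3(r/2)^q\qquad(0\le r\le2).$$
The convex function $\frac12(f(z)+f(-z))$ is at most $1$ at $\pm\varepsilon/2$ and, by (2), at $\pm i\tau\varepsilon/2$. The rhombus with these vertices contains the circle about $0$ of radius $r=\varepsilon/(2\sqrt q)$. Hence $m(r)\le1$ for this $r$, and
$$2(1-\|x\|)\ge1-\|x\|^2\ge3\big(\varepsilon/(4\sqrt q)\big)^q.$$
This proves the estimate for $\delta_X$.

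Inequality (2) says that the map $(x+y,x-y)\mapsto(x+i\tau y,x-i\tau y)$ is a contraction on $X\oplus_2X$. This map is given by a symmetric scalar matrix, so its adjoint is the same map on $X^*\oplus_2X^*$. Therefore $X^*$ satisfies (2). The estimate for $\rho_X$ follows from the one for $\delta_{X^*}$ by Lindenstrauss' duality formula [**8**, 1.e.2]. ∎

3. **The decomposition for nonreal scalars.** Uniqueness for segments gives directly only the sign condition (c) of the next lemma. The main step is to pass from this condition to monotonicity, with no smoothness assumed of the norm.

LEMMA 2. *The following are equivalent, where* (b) *and* (c) *refer to all $v,w$ and all choices of $v^*,w^*$:*

(a) *$X$ satisfies* (2)*;*

(b) $\operatorname{Re}\omega[v,w]\ge\cos\phi\,(\|v\|-\|w\|)^2$;

(c) *the numbers $\operatorname{Re}\omega v^*(v-w)$ and $\operatorname{Re}\omega w^*(w-v)$ are never both negative.*

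PROOF. For unit vectors $e_1,e_2$, put $a=e_1^*(e_2)$ and $b=e_2^*(e_1)$. If $v=se_1$ and $w=te_2$ with $s,t\ge0$, and the functionals are scaled accordingly, then
$$[v,w]=s^2+t^2-st(a+b).\tag{4}$$
Consider the condition
$$\operatorname{Re}\omega[v,w]\ge0\qquad\text{for all }v,w,v^*,w^*.\tag{5}$$
For $s=t=1$ it gives $\operatorname{Re}\omega(a+b)\le2\cos\phi$. By (4), therefore, (5) is equivalent to (b).

Let $f(z)=\frac12\|x+zy\|^2$, $v=x+zy$ and $w=x+z'y$. At points of differentiability, the expression in Lemma 1(i) equals $\operatorname{Re}\omega[v,w]$. Hence (5) implies (a). Conversely, (a) makes $X$ uniformly smooth by Theorem 2. Then $f$ is $C^1$, so (i) holds for every pair, and (5) follows.

Condition (5) implies (c), because the two numbers in (c) have sum $\operatorname{Re}\omega[v,w]$. It remains to deduce (5) from (c).

Take $v=e_1$, $w=t\gamma e_2$ and $w^*=t\bar\gamma e_2^*$, where $t>0$ and $|\gamma|=1$. The numbers in (c) are $\cos\phi-tA$ and $t(t\cos\phi-B)$, where
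$$A=\operatorname{Re}(\omega\gamma a),\qquad B=\operatorname{Re}(\omega\bar\gamma b).$$
Suppose $AB>\cos^2\phi$. Changing the sign of $\gamma$ if necessary, we have $A,B>0$, and any $t$ strictly between $\cos\phi/A$ and $B/\cos\phi$ contradicts (c). Thus
$$2AB=\operatorname{Re}(\omega^2ab)+\operatorname{Re}(\gamma^2a\bar b)\le2\cos^2\phi.$$
Maximizing over $\gamma$ gives $\operatorname{Re}(\omega^2ab)+|ab|\le2\cos^2\phi$, that is,
$$|\omega a+\bar\omega\bar b|^2\le4\cos^2\phi+(|a|-|b|)^2.$$
Consequently
$$\operatorname{Re}\omega(a+b)\le2\cos\phi+\frac{(|a|-|b|)^2}{4\cos\phi}.$$
Return to arbitrary nonzero $v=se_1$, $w=te_2$. Since $|a|,|b|\le1$, formula (4) gives
$$\operatorname{Re}[v,w]\ge st(2-|a|-|b|)\ge st\,\big||a|-|b|\big|.$$
Using (4) once more, we obtain
$$\operatorname{Re}\omega[v,w]\ge-\frac{(\operatorname{Re}[v,w])^2}{4\|v\|\,\|w\|\cos\phi}.\tag{6}$$

The error in (6) is quadratic, and disappears on subdivision. Suppose the segment from $w$ to $v$ has distance $d>0$ from the origin. Divide it into equal parts by $w=v_0,\dots,v_n=v$, and fix functionals $v_k^*$ with $v_0^*=w^*$, $v_n^*=v^*$. Then $[v,w]=n\sum_k[v_k,v_{k-1}]$, and every term has nonnegative real part. Applying (6) to each term yields
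$$\operatorname{Re}\omega[v,w]\ge-\frac{(\operatorname{Re}[v,w])^2}{4nd^2\cos\phi}.$$
Letting $n\to\infty$ gives (5). If the segment contains the origin, then $[v,w]=(\|v\|+\|w\|)^2$, and (5) is immediate. ∎

THEOREM 3. *Let $\lambda$ be nonreal and let $\phi=|\arg(1+\lambda)|\in(0,\pi)$. The following are equivalent.*

(a) *For every line segment $C\subset X$ there is at most one $x$ such that $x+\lambda c=0$ for some point $c\in C$ closest to $x$.*

(b) *$\phi<\pi/2$, and $X$ satisfies* (2) *with $\tau=\tan(\phi/2)$.*

(c) *Every closed convex set in $X$ has an everywhere defined, single-valued closest-point map $P$, and $I+\lambda P$ is a homeomorphism of $X$ onto $X$.*

*When these hold, $X$ satisfies* (3)*, and $(I+\lambda P)^{-1}$ is Hölder continuous on bounded sets.*

PROOF. Put $\mu=1+\lambda$ and $\omega=|\mu|/\mu$. Clearly (c) implies (a).

Assume (a). Suppose that $v\ne w$ and
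$$\operatorname{Re}\omega v^*(v-w)\le0,\qquad\operatorname{Re}\omega w^*(w-v)\le0.\tag{7}$$
Let $C$ be the segment joining $c=-v/\mu$ to $c'=-w/\mu$. Then $c'-c=\omega(v-w)/|\mu|$. By (1), $c$ is closest to $c+v=-\lambda c$, and $c'$ is closest to $c'+w=-\lambda c'$. This contradicts (a), so (7) is impossible. Taking $w=0$ shows that $\operatorname{Re}\omega>0$, that is, $\phi<\pi/2$. Lemma 2 now gives (b).

Assume (b). By Theorem 2, $X$ is uniformly convex and uniformly smooth. So $X$ is reflexive, and both $P$ and $v\mapsto v^*$ are single-valued and continuous. The equation $x+\lambda Px=u$ means that $x=c+v$, where $c\in C$, $v=u-\mu c$, and (1) holds.

Define $Ac=-\operatorname{Re}\,(u-\mu c)^*$. With $v=u-\mu c$ and $v_0=u-\mu c_0$, Lemma 2 gives
$$(Ac-Ac_0)(c-c_0)=|\mu|^{-1}\operatorname{Re}\omega[v,v_0]\ge|\mu|^{-1}\cos\phi\,(\|v\|-\|v_0\|)^2.$$
Theorem 1 therefore applies and provides a solution.

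Let $u=v+\mu c$ and $u'=w+\mu c'$ be two such decompositions, and put $R=\max(\|v\|,\|w\|)$. By (1), $\operatorname{Re}(v^*-w^*)(c-c')\ge0$. Since $\omega(u-u')=\omega(v-w)+|\mu|(c-c')$, we get
$$\operatorname{Re}\omega[v,w]\le2R\|u-u'\|.\tag{8}$$
Fixing $u'$ and $w$ and using Lemma 2(b), we see that $v$ is bounded when $u$ is bounded.

Next let $y=(v+w)/2$. Then $[v,w]=2[v,y]+2[y,w]$, so for $R>0$ Lemma 2(b) gives
$$\operatorname{Re}\omega[v,w]\ge2\cos\phi\,(R-\|y\|)^2\ge2R^2\cos\phi\;\delta_X(\|v-w\|/R)^2.$$
Together with (3) and (8), this yields
$$\|v-w\|\le4\sqrt q\,R^{1-1/(2q)}\big(\|u-u'\|/\cos\phi\big)^{1/(2q)}.$$
Since $x=v+(u-v)/\mu$, uniqueness and Hölder continuity follow. ∎

Call a nonreal $\lambda$ *admissible* if it satisfies these conditions. The left side of (2) is even and convex in $\tau$, so (2) persists when $\phi$ decreases. Let $\phi(X)$ be the supremum of the angles for which (2) holds, or $0$ if there are none. If $\phi(X)<\pi/2$, the admissible $\lambda$ are exactly the nonreal points of the closed sector
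$$|\arg(1+\lambda)|\le\phi(X).$$

REMARK 1. We have $\phi(X)=\pi/2$ if and only if $X$ is a Hilbert space, and the condition is then $\operatorname{Re}\lambda>-1$. Indeed, in Hilbert space (2) holds for all $\tau<1$. Conversely, letting $\omega\to\pm i$ in (5) gives $\operatorname{Im}(v^*(w)+w^*(v))=0$. Applying this also to $iw$, we get $v^*(w)=\overline{w^*(v)}$, so $w^*(v)$ is an inner product inducing the norm.

REMARK 2. Real scalars behave differently. If $\lambda>-1$ and $X$ is strictly convex and reflexive, (1) shows that the unique solution is $x=u-\lambda P(u/(1+\lambda))$, as in [**12**, Remark 3]. Consider, however, the smooth and strictly convex norm on $\mathbb C^2$ given by
$$\|(a,b)\|^4=(|a|+|b|)^4+(|a|-|b|)^4.$$
For $x=(1,1)$ and $y=(t,-t)$ with small $t>0$, inequality (2) reads $1+\tau^2t^2\le(1+t^4)^{1/2}$, which is false. So this space has no admissible nonreal $\lambda$.

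Inside the sector, the solution can be computed by the process of [**12**, Theorem 2], with the auxiliary operator $Q=(1+\lambda)^{-1}I$.

THEOREM 4. *Suppose $0<|\arg(1+\lambda)|<\phi(X)$. There is a $b>0$, depending only on $\lambda$ and $\phi(X)$, with the following property. For every closed convex set, all $u,x_0\in X$, and all steps with $0<a\le\alpha_n\le b$, the sequence*
$$x_{n+1}=x_n-\frac{\alpha_n}{1+\lambda}(x_n+\lambda Px_n-u)$$
*converges geometrically in norm to the solution of $x+\lambda Px=u$.*

PROOF. Put $\mu=1+\lambda$ and $\phi=|\arg\mu|$, and fix $\psi$ with $\phi<\psi<\phi(X)$. Write $x=c+v$ and $x_n=c_n+v_n$, where $c=Px$ and $c_n=Px_n$. The Bregman distance
$$D(w)=\tfrac12\|w\|^2-\tfrac12\|v\|^2-\operatorname{Re}v^*(w-v)$$
is convex, vanishes at $v$, and satisfies $D(w)\ge\frac12(\|w\|-\|v\|)^2$.

Let $\eta=e^{\pm i\psi}$. Along a spiral $w=v+e^{-t\eta}\xi$, the derivative of $D(w)$ is $-\operatorname{Re}\eta[w,v]$, which is nonpositive by Lemma 2. Every $z\ne0$ can be written as $\nu(z)e^{-t\eta}$ with $t\ge0$ and a suitable sign in $\eta$, where $\nu(z)=|z|\exp(|\arg z|\cot\psi)$. By convexity,
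$$D(v+z\xi)\le\nu(z)D(v+\xi)\qquad\text{if }\nu(z)\le1.\tag{9}$$
As $\alpha\downarrow0$,
$$\nu(1-\alpha/\mu)=1-\frac{\sin(\psi-\phi)}{|\mu|\sin\psi}\,\alpha+O(\alpha^2).$$
Choose $b,\kappa\in(0,1)$ so that $\nu(1-\alpha/\mu)\le1-\kappa\alpha$ for $0<\alpha\le b$.

For $c'\in C$ and $w\in X$ put
$$E(c',w)=\operatorname{Re}v^*(c-c')+D(w)=\tfrac12\|w\|^2-\tfrac12\|v\|^2-\operatorname{Re}v^*(c'+w-x).$$
Both terms of the first expression are nonnegative. The second expression shows that, when the sum $c'+w$ is fixed, $E$ is least for $c'=P(c'+w)$. Now
$$x_{n+1}=\{c+(1-\alpha_n)(c_n-c)\}+\{v+(1-\alpha_n/\mu)(v_n-v)\},$$
and the first summand lies in $C$. Hence, by (9),
$$E(c_{n+1},v_{n+1})\le(1-\kappa a)E(c_n,v_n).$$

Thus $D(v_n)$ tends to zero geometrically, and by convexity so does $D((v+v_n)/2)$. Therefore $\|v_n\|$ and $\|(v+v_n)/2\|$ tend to $\|v\|$ geometrically, and (3) shows that $v_n\to v$ geometrically. The assertion follows from
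$$x_{n+1}-x=(1-\alpha_n)(x_n-x)+\alpha_n(1-1/\mu)(v_n-v).\qquad∎$$

4. **Computation of the sector.** By a *Banach function space* we mean a Banach space of classes of complex measurable functions in which $g\in X$ and $|f|\le|g|$, with $f$ measurable, imply $f\in X$ and $\|f\|\le\|g\|$. Such a space is *$p$-convex and $q$-concave with constants one* if, for all $f,g\in X$,
$$\big\|(|f|^p+|g|^p)^{1/p}\big\|^p\le\|f\|^p+\|g\|^p,\qquad\big\|(|f|^q+|g|^q)^{1/q}\big\|^q\ge\|f\|^q+\|g\|^q.\tag{10}$$

THEOREM 5. *A Banach function space satisfies* (2) *if and only if it satisfies* (10)*. If $1<r<\infty$ and the spaces have dimension at least two, then*
$$\phi(L_r)=\phi(S_r)=\arccos|1-2/r|.$$

PROOF. Both (2) and (10) involve two functions $f,g$ at a time. Put $e=|f|+|g|$, and approximate $f/e$ and $g/e$ uniformly on $\{e>0\}$ by simple functions. This reduces the problem to $\mathbb C^n$ with a norm depending only on the moduli of the coordinates.

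Let $G=\|\cdot\|^2$, and take powers of positive vectors coordinatewise. Since $2/p>1>2/q$, condition (10) implies that, on the positive orthant,
$$G(s^{1/p})\text{ is convex and }G(s^{1/q})\text{ is concave.}\tag{11}$$
Conversely, under (11) the function $\|s^{1/p}\|^p$ has convex sublevel sets and $\|s^{1/q}\|^q$ has convex superlevel sets. Both are positive and homogeneous of degree one, so (10) follows.

As conditions on $G$, both (2) and (11) are preserved by pointwise limits. They are also preserved on replacing $G$ by
$$\int G(t_1x_1,\dots,t_nx_n)\chi(t)\,dt,$$
where $\chi$ is a smooth probability density supported near $(1,\dots,1)$. In proving them equivalent we may therefore assume that $G$ is smooth wherever no coordinate vanishes.

By Lemma 1 and continuity, (2) is then equivalent to $\tau^2d^2G(x)(ih,ih)\le d^2G(x)(h,h)$ at all such points $x$. Rotating the coordinates, we may take $x$ positive. For real vectors $\xi,\eta$, expansion of the moduli to second order gives
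$$d^2G(x)(\xi+i\eta,\xi+i\eta)=H(\xi)+K(\eta),\qquad K(\eta)=\sum_k\frac{\partial_kG(x)}{x_k}\,\eta_k^2,$$
where $H$ is the Hessian form of the restriction of $G$ to $\mathbb R^n$. So (2) is equivalent to $\tau^2K\le H\le\tau^{-2}K$, that is,
$$(p-1)K\le H\le(q-1)K.$$
On the other hand, if $s$ moves linearly and $x=s^{1/r}$, then $\ddot x_k=(1-r)\dot x_k^2/x_k$. The second derivative of $G(s^{1/r})$ is thus $H(\dot x)-(r-1)K(\dot x)$. Taking $r=p$ and $r=q$ proves the equivalence with (11).

For $L_r$, condition (10) holds exactly when $p\le r\le q$, that is, when $\cos\phi\ge|1-2/r|$. Since $S_r$ contains $\ell_r^2$ isometrically, it remains to prove (2) for $S_r$ when $p\le r\le q$. By density it suffices to consider square matrices.

Write singular value decompositions $v=\sum s_jE_j$ and $w=\sum t_kF_k$, with rank-one partial isometries $E_j,F_k$. The norm is smooth, and $v^*$ is a positive multiple of the functional $\tilde v=\sum s_j^{r-1}\operatorname{tr}(E_j^\dagger\,\cdot)$, where $\dagger$ denotes the adjoint matrix. Define $\tilde w$ likewise. Write $\operatorname{tr}(E_j^\dagger F_k)=m_{jk}\gamma_{jk}$ with $m_{jk}\ge0$ and $|\gamma_{jk}|=1$. By the inequalities of Schwarz and Bessel, the row and column sums of $(m_{jk})$ are at most one. Therefore
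$$(\tilde v-\tilde w)(v-w)=\Delta+\sum_{j,k}m_{jk}\,(s_j^{r-1}-t_k^{r-1}\bar\gamma_{jk})(s_j-t_k\gamma_{jk}),\qquad\Delta\ge0.$$
The Hessian of $|z|^r/r$ has eigenvalue ratio $r-1\in[\tau^2,\tau^{-2}]$. By Lemma 1 and continuity, each summand multiplied by $\omega$ has nonnegative real part; this is the scalar inequality of [**9**]. Hence $\operatorname{Re}\omega\tilde v(v-w)+\operatorname{Re}\omega\tilde w(w-v)\ge0$, and Lemma 2(c) holds. ∎

REMARK 3. Both exponents in (3) are best possible. The spaces $L_q$ and $L_p$ satisfy (2), while $\delta_{L_q}(\varepsilon)$ and $\rho_{L_p}(t)$ have exact orders $\varepsilon^q$ and $t^p$.

REMARK 4. Setting $\lambda=-1/z$ gives a statement about spectra. The number $|\arg(1-1/z)|$ is the angle subtended by $[0,1]$ at $z$. Consider the nonreal $z$ for which $zI-P$ fails to be bijective for some closed convex set. In Hilbert space they are the nonreal points of the closed disc with diameter $[0,1]$. In the spaces $L_r$ and $S_r$ of Theorem 5, with $r\ne2$, they are the nonreal points of the union of the two open discs of radius $r/(4\sqrt{r-1})$ whose boundaries pass through $0$ and $1$.

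5. **Equivalent norms.** Let $\Phi(X)$ be the supremum of $\phi(X)$ over all equivalent complex norms. By Theorem 2, $\Phi(X)>0$ implies that $X$ is superreflexive. We prove two results in the opposite direction.

Let $p_X$ be the supremum of the types of $X$, and $q_X$ the infimum of its cotypes. Recall that $X$ is a *UMD space with constant $\beta$* if
$$\Big\|\sum\pm d_j\Big\|_2\le\beta\Big\|\sum d_j\Big\|_2$$
for every choice of signs and every finite $X$-valued martingale with initial value $d_0$ and differences $d_1,d_2,\dots$. Here $\|\cdot\|_2$ is the norm of $L_2(X)$.

Renorming by means of martingale inequalities originates with Pisier [**13**]. The idea of reading one path as a martingale in both directions is due to Lyons and Zheng [**10**], and was applied to Banach spaces in [**11**].

THEOREM 6. (a) *If $X$ is a Banach function space, then*
$$\sin^2(\Phi(X)/2)=\min(1-1/p_X,\ 1/q_X).$$
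*In particular, such a space has $\Phi(X)>0$ if and only if it is superreflexive.*

(b) *If $X$ is a UMD space with constant $\beta$ and $0<\tau<\beta^{-2}$, then* (2) *holds for some norm $\|\cdot\|'$ with*
$$(1-\tau\beta^2)\|x\|\le\|x\|'\le\|x\|.$$

PROOF. (a) Recall that $\sin^2(\phi/2)=1/q=1-1/p$. If an equivalent norm satisfies (2), then (3) implies that $X$ has type $p$ and cotype $q$ [**8**, 1.e.16]. Conversely, suppose $p<p_X$ and $q>q_X$. Then the lattice $X$ is $p$-convex and $q$-concave [**8**, 1.f.7], and it has an equivalent lattice norm for which both constants are one [**8**, 1.d.8]. Theorem 5 gives (2) for this norm. The last assertion follows because a superreflexive space has $p_X>1$ and $q_X<\infty$ [**13**].

(b) Put $\kappa=1-\tau\beta^2$. Let $\mathcal K$ be the set of all functions $G$ on $X$ with $\kappa^2\|x\|^2\le G(x)\le\|x\|^2$. This set is convex, and compact for pointwise convergence. We claim that some $G\in\mathcal K$ satisfies
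$$G(x+y)+G(x-y)-G(x+zy)-G(x-zy)\ge0\tag{12}$$
for all $x,y\in X$ and $z\in\{0,i\tau\}$.

Suppose not. By compactness, finitely many of these inequalities are already inconsistent on $\mathcal K$. By separation in finite dimensions, a nonnegative combination of their left sides is negative throughout $\mathcal K$. The coefficients may be taken to be integers and then, by repetition, equal to one. We obtain triples $(x_k,y_k,z_k)$, $1\le k\le m$, such that
$$\sum_{k,\pm}G(x_k\pm y_k)<\sum_{k,\pm}G(x_k\pm z_ky_k)\qquad\text{for all }G\in\mathcal K.\tag{13}$$

Regard $k$ as a node with two *entrances*, labelled $x_k\pm z_ky_k$, and two *exits*, labelled $x_k\pm y_k$. Choose a maximal one-to-one matching of exits with entrances bearing the same label. Let $\mathcal A$ and $\mathcal B$ be the sets of unmatched entrances and unmatched exits. They have the same cardinality, which is positive by (13), and by maximality they have no label in common. Take $G=\kappa^2\|\cdot\|^2$ on the labels of $\mathcal A$ and $G=\|\cdot\|^2$ elsewhere. The matched terms in (13) cancel, leaving
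$$\sum_{\mathcal B}\|\text{label}\|^2<\kappa^2\sum_{\mathcal A}\|\text{label}\|^2.\tag{14}$$

Start a random walk at a uniformly chosen entrance in $\mathcal A$. At each node choose an exit by a fair coin. Pass to the matched entrance if there is one, and stop otherwise.

To see that the walk stops, let $S$ be the set of nodes from which $\mathcal B$ cannot be reached. All exits of $S$ are matched with entrances of $S$, and by counting they use up all these entrances. So the walk never visits $S$. As there are finitely many nodes, its length $n$ has an exponential tail. The same holds for the backward walk, which starts uniformly in $\mathcal B$ and chooses entrances by a fair coin. A path of length $n$ from $\mathcal A$ to $\mathcal B$ has probability $2^{-n}/|\mathcal A|$ under either procedure, so the two random paths have the same law.

Let $k_1,\dots,k_n$ be the nodes visited, and let $\sigma_j,\varepsilon_j$ be the signs of the entrance and exit used at the $j$th step. The first label $U$ and the last label $V$ satisfy
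$$V=U+M-N,\qquad M=\sum_{j\le n}\varepsilon_jy_{k_j},\qquad N=\sum_{j\le n}\sigma_jz_{k_j}y_{k_j}.$$
Here $U+M$ is the sum of a martingale with initial value $U$ for the forward walk. Summed in reverse order, $N$ is the sum of a martingale for the backward walk. Both converge in $L_2(X)$, as do their transforms by signs, since the increments are bounded and $n$ has an exponential tail.

Let $\theta_0,\theta_1,\dots$ be independent fair signs, independent of the path. Given the path, the law of a sum randomized by these signs does not depend on the order or the signs of its terms. Deleting terms does not increase its $L_2$ norm. Using the UMD inequality once in each direction of time, we get
$$\|N\|_2\le\beta\Big\|\sum_{j\le n}\theta_jz_{k_j}y_{k_j}\Big\|_2\le\beta\tau\Big\|\theta_0U+\sum_{j\le n}\theta_j\varepsilon_jy_{k_j}\Big\|_2\le\beta^2\tau\|U+M\|_2.$$
Hence
$$\|V\|_2\ge\kappa\|U+M\|_2\ge\kappa\|U\|_2.$$
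The two ends of the path are uniformly distributed on $\mathcal A$ and $\mathcal B$, so this contradicts (14). The claim is proved.

The solutions of (12) in $\mathcal K$ form a nonempty compact convex set. It is invariant under the commuting continuous affine maps $G\mapsto|t|^{-2}G(t\,\cdot)$, $t\in\mathbb C\setminus\{0\}$. By the Markov–Kakutani theorem, some solution satisfies $G(tx)=|t|^2G(x)$ for all $t$. The case $z=0$ of (12) says that $G$ is midpoint convex, and since $G$ is locally bounded it is convex. Thus $\|\cdot\|'=\sqrt G$ is a norm, and the case $z=i\tau$ of (12) is (2). ∎

REMARK 5. Two questions are not settled here: whether $\Phi(X)>0$ for every superreflexive space, and whether the iteration of Theorem 4, with suitable steps, converges for admissible $\lambda$ on the edge of the sector.
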